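# Semi-Markov Decision Problems and Performance Differences Without Moment Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cao's performance difference formula for semi-Markov decision processes covers discounted costs and yields the average-cost formula as the discount rate vanishes. It was established for finite ergodic models with finite mean sojourn times. This paper removes ergodicity and all moment conditions. We assume countably many states, finitely many actions per state, bounded cost rates, and sojourn times that do not concentrate at zero. We derive a difference formula for general time weights. From it we prove that the optimal average cost over a horizon $T$ converges uniformly in the initial state if and only if the value of a Markov problem built from the sojourn means truncated at $T$ does; the limits agree. For finite models, we find the exact condition on a finite family of sojourn laws under which some stationary policy is always asymptotically optimal. Without finite means, the optimal average cost and the vanishing-discount limit can both exist and differ, even with two states. Over finite models, the supremum of this gap is $(1-\sqrt{1-1/e})/(1+\sqrt{1-1/e})\approx0.114$ times the range of the cost rate.**

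***Index Terms*—Heavy tails, performance difference formulas, policy iteration, potentials, semi-Markov decision processes (SMDPs), Tauberian theorems, truncated means.**

## I. Introduction

A performance difference formula expresses the effect of changing a policy through the potentials of the current policy. It is the common source of performance derivatives and policy iteration. For SMDPs with discount rate $\beta$, Cao [1, Th. 1] obtained such a formula from an equivalent Markov generator, built from the Laplace transforms of the sojourn times. Letting $\beta\to0$ gives the average-cost formula, in which the sojourn times enter only through their means. The theory in [1] assumes a finite state space, irreducible aperiodic embedded chains, and finite mean sojourn times.

The restrictions on the embedded chain have been studied extensively. Multichain Markov renewal programs and small discount rates are treated in [5], [4], [3], following [9]. Multichain difference formulas for Markov models appear in [2] and, recently, [12]. To our knowledge, the existing average-cost theory of SMDPs keeps the assumption of finite means.

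A second line of research relates optimal average and discounted costs without ergodicity. Lehrer and Sorin [13] proved that, in dynamic programming, one converges uniformly if and only if the other does. Ziliotto [15] extended this to stochastic games, and Khlopin [10] to general problems satisfying the dynamic programming principle. To apply these results to an SMDP, one adds the age of the current sojourn to the state. Convergence must then be uniform in the age. This can fail for power tails, even with finite means, because an old sojourn is likely to last much longer.

In this paper, we extend the difference formula to arbitrary embedded chains, sojourn laws without moment conditions, history-dependent policies, and general time weights. Costs are bounded throughout, and the regularity condition (1) below is assumed. The formula shows that the statistic governing the average-cost problem is the *truncated mean* $E\min(\tau,T)$, and it gives a necessary and sufficient condition for uniform convergence of the optimal average cost. For uniformly integrable sojourn times, truncated means and Laplace transforms lead to the same limit, and the conclusion of [1] is recovered. In general they do not, and for finite models we determine how far apart the two optimal limits can be.

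Several ingredients come from earlier work. The equivalent generator follows [1]. Comparing a finite-horizon problem with stationary problems on geometrically shrinking blocks is the method of [15]. Matching the discount to the relative weight of the current stage appears in [16]. Truncated means are classical in renewal theory [6]. The step taken here is to match the discount separately for each transition, in such a way that the error is proportional to elapsed time, however long a single sojourn may be.

Section II describes the model, and Section III derives the difference formula. Section IV treats average costs and policy iteration. Section V compares the result with the vanishing-discount limit. Section VI concludes.

## II. Fundamentals for SMDPs

The state space $\mathcal E$ is finite or countable, and each state $i$ has a finite nonempty action set. A model is *finite* if $\mathcal E$ is finite. A transition is a triple $z=(i,a,j)$. It has probability $Q(z)$ given $(i,a)$, a sojourn time $\tau_z$ with law $G_z$ on $[0,\infty)$, and a cost rate $f(z)$. Cost rates are bounded, and we normalize them to $[0,1]$. Set

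$$m_z(s)=E\min(\tau_z,s).$$

This function is concave and nondecreasing, and $m_z(s)/s$ decreases to zero as $s\to\infty$. Our only standing assumption on the sojourn times is

$$\delta:=\inf_z m_z(1)>0. \tag{1}$$

For a finite model, (1) says that no sojourn time is identically zero.

Let $0=T_0\le T_1\le\cdots$ be the transition epochs, $X_n$ the states, $a_n$ the actions, and $Z_n=(X_n,a_n,X_{n+1})$. Let $\mathcal F_n$ be the history up to $(X_n,T_n)$. Given $\mathcal F_n$ and $Z_n$, the increment $T_{n+1}-T_n$ has law $G_{Z_n}$. A policy $\pi$ chooses $a_n$ from the history, possibly at random. A stationary policy $\mathcal L$ chooses $a_n=\mathcal L(X_n)$.

On every path, $\sum_{n:T_n\le t}\min(T_{n+1}-T_n,1)\le t+1$. Hence, under every policy,

$$E\,\#\{n:T_n\le t\}\le (t+1)/\delta . \tag{2}$$

In particular, $T_n\to\infty$ almost surely.

A *weight* is a probability density $w$ on $[0,\infty)$ with finite mean. Put $W(t)=\int_t^\infty w$. The expected $w$-weighted integral of the cost rate is

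$$\eta^\pi[w](i)=E_i^\pi\sum_{n\ge0}f(Z_n)\,[W(T_n)-W(T_{n+1})]. \tag{3}$$

By (2), $E\sum_nW(T_n)<\infty$. We write $\eta_T^\pi$ when $w$ is uniform on $[0,T]$, and $\hat\eta^\pi_\beta$ when $w(t)=\beta e^{-\beta t}$. A star denotes the infimum over all policies, and $\|\cdot\|$ is the supremum norm on $\mathcal E$.

We use standard finite-horizon dynamic programming (see, e.g., [8]). The function $V_s=s\eta_s^*$, with $V_0=0$, solves

$$V_s(i)=\min_a\sum_jQ(z)\Big\{f(z)m_z(s)+E\big[V_{s-\tau_z}(j);\,\tau_z<s\big]\Big\}. \tag{4}$$

A minimizing action, as a function of the state and the remaining time, defines an optimal policy. No moments are needed for this. Since $Ee^{-\tau_z}\le1-\delta/2$, the right side of (4) is a contraction in the norm $\sup_{i,\,s\le T}e^{-s}|V_s(i)|$, and (2) justifies iterating (4) along any policy.

A *profile* is a function $\kappa$ from transitions to $(0,1]$ with $\inf_z\kappa(z)>0$. We interpret $\kappa(z)$ as the probability that the horizon ends during transition $z$. Define

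$$(H_\kappa^au)(i)=\sum_jQ(z)\big\{\kappa(z)f(z)+[1-\kappa(z)]u(j)\big\}. \tag{5}$$

Taking $a=\mathcal L(i)$, or minimizing over $a$, gives a monotone contraction. We denote the fixed points by $u^{\mathcal L}[\kappa]$ and $u^*[\kappa]$. They take values in $[0,1]$. As usual [14], $u^*[\kappa]=\min_{\mathcal L}u^{\mathcal L}[\kappa]$, and one policy attains the minimum at all states. We call such a policy *$\kappa$-optimal*.

The two profiles of interest are

$$\hat\kappa_\beta(z)=1-Ee^{-\beta\tau_z},\qquad \kappa_s(z)=\frac{m_z(s)}{s}. \tag{6}$$

A statement about $u$, $\eta$, or $\hat\eta$ without a superscript has two readings, both of which are asserted: all these symbols refer to one fixed stationary policy $\mathcal L$, or all refer to the optimum. With this convention, set

$$\Delta[\kappa](i,a)=(H^a_\kappa u[\kappa])(i)-u[\kappa](i). \tag{7}$$

In the first reading, $\Delta[\kappa](i,\mathcal L(i))=0$. In the second, $\Delta[\kappa]\ge0$, with equality along a $\kappa$-optimal policy.

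## III. Performance Differences

### A. Performance Formula

For a weight $w$, define

$$k_t(z)=1-\frac{E\,W(t+\tau_z)}{W(t)}$$

if $W(t)>0$, and $k_t(z)=1$ otherwise. The following identity allows the profile to be changed along the sample path.

*Theorem 1:* Let $w$ be a weight and $\pi$ any policy. For each $n$, let $\kappa^{(n)}$ be an $\mathcal F_n$-measurable profile, and put $u^{(n)}=u[\kappa^{(n)}]$ and $\Delta^{(n)}=\Delta[\kappa^{(n)}]$. Then

$$\eta^\pi[w](i)-u^{(0)}(i)=E_i^\pi\sum_{n\ge0}W(T_n)\Delta^{(n)}(X_n,a_n)+E_i^\pi\sum_{n\ge0}(\xi_n+\zeta_n), \tag{8}$$

where

$$\begin{aligned}
\xi_n&=W(T_n)\,\big[k_{T_n}(Z_n)-\kappa^{(n)}(Z_n)\big]\,\big[f(Z_n)-u^{(n)}(X_{n+1})\big],\\
\zeta_n&=W(T_{n+1})\,\big[u^{(n+1)}(X_{n+1})-u^{(n)}(X_{n+1})\big].
\end{aligned}$$

*Proof:* Let

$$D_n=f(Z_n)[W(T_n)-W(T_{n+1})]+W(T_{n+1})u^{(n+1)}(X_{n+1})-W(T_n)u^{(n)}(X_n).$$

With $k=k_{T_n}(Z_n)$, we have

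$$E[D_n-\zeta_n\mid\mathcal F_n,Z_n]=W(T_n)\big\{kf(Z_n)+(1-k)u^{(n)}(X_{n+1})-u^{(n)}(X_n)\big\}.$$

Subtracting $\xi_n$ replaces $k$ by $\kappa^{(n)}(Z_n)$. Averaging over $X_{n+1}$ then gives $W(T_n)\Delta^{(n)}(X_n,a_n)$. All terms are bounded by a constant times $W(T_n)$, whose expectations are summable. Therefore, for every $(\mathcal F_n)$-stopping time $\sigma\le\infty$,

$$E\sum_{n<\sigma}D_n=E\sum_{n<\sigma}\big\{W(T_n)\Delta^{(n)}(X_n,a_n)+\xi_n+\zeta_n\big\}. \tag{9}$$

For $\sigma=\infty$, the left side telescopes to the left side of (8), because $W(T_n)\to0$. □

### B. Equivalent Markov Processes

Fix a stationary policy $\mathcal L$, a profile $\kappa$, and $\beta>0$. With $z=(i,\mathcal L(i),j)$, let $P(i,j)=Q(z)[1-\kappa(z)]$, and let $K$ be diagonal with $K(i,i)=\sum_jQ(z)\kappa(z)$. Set

$$A=\beta I-\beta K^{-1}(I-P),\qquad \bar f(i)=\frac{\sum_jQ(z)\kappa(z)f(z)}{K(i,i)},\qquad g=\frac{u^{\mathcal L}[\kappa]}{\beta}.$$

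Then $A$ is a bounded infinitesimal generator, and $(\beta I-A)g=\bar f$.

Let primes refer to a second stationary policy $\mathcal L'$, and put $\Delta'(i)=\Delta[\kappa](i,\mathcal L'(i))$. We have $u'-u=(I-P')^{-1}\Delta'$ and $\Delta'=K'[\bar f'-(\beta I-A')g]$. Thus

$$u'-u=\beta(\beta I-A')^{-1}\big[(A'g+\bar f')-(Ag+\bar f)\big]. \tag{10}$$

In a finite model, policy iteration based on (10) reaches a $\kappa$-optimal policy in finitely many steps.

For the exponential weight, $k_t=\hat\kappa_\beta$ for all $t$. With $\kappa^{(n)}\equiv\hat\kappa_\beta$, both $\xi_n$ and $\zeta_n$ vanish, and (8) gives

$$\hat\eta_\beta=u[\hat\kappa_\beta]. \tag{11}$$

For $\pi=\mathcal L'$, (8) then becomes (10). In this case $A$ and $\bar f$ are the quantities $A_\beta$ and $f_\beta$ of [1], and $g$ differs from $g_\beta$ by a constant. So [1, Th. 1] is the exponential case of Theorem 1.

## IV. Average-Cost Problems

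### A. Difference Formula and Existence of the Limit

For the uniform weight on $[0,T]$, let $s_n=(T-T_n)^+$ be the remaining time. Then $W(T_n)=s_n/T$, and $k_{T_n}=\kappa_{s_n}$ whenever $s_n>0$. Write

$$u_s=u[\kappa_s],\qquad \Delta_s=\Delta[\kappa_s].$$

These depend on the sojourn laws only through the numbers $m_z(s)$.

For a family $x=(x_s)_{s>0}$ of $[0,1]$-valued functions on $\mathcal E$, define its mean oscillation by

$$\Omega_T(x)=\frac1T\int_0^T\omega(s)\,ds,\qquad \omega(s)=\sup_{s\le r,r'\le T}\|x_r-x_{r'}\|.$$

The function $\omega$ is nonincreasing. If $x_s$ converges uniformly as $s\to\infty$, then $\Omega_T(x)\to0$.

*Theorem 2:* The following hold in every model of Section II.

a) Let $0<\varepsilon<1$. For $0<s\le T$, let $\langle s\rangle$ be the smallest of the numbers $T(1-\varepsilon)^k$, $k\ge0$, that is at least $s$. For every policy $\pi$ and state $i$,

$$\left|\eta_T^\pi(i)-u_T(i)-\frac1T\,E_i^\pi\sum_{n:s_n>0}s_n\,\Delta_{\langle s_n\rangle}(X_n,a_n)\right|\le\varepsilon+\frac{\Omega_T(u)}{\varepsilon}. \tag{12}$$

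b) For every $T>0$,

$$\|\eta_T-u_T\|\le2\sqrt{\min\{\Omega_T(u),\,\Omega_T(\eta)\}}. \tag{13}$$

c) As $T\to\infty$, $\eta_T$ converges uniformly on $\mathcal E$ if and only if $u_T$ does. The limits are then equal.

*Proof:* Suppose $(1-\varepsilon)r\le s\le r$. Since $m_z(s)$ is nondecreasing and $m_z(s)/s$ is nonincreasing,

$$0\le s\,[\kappa_s(z)-\kappa_r(z)]=m_z(s)-\frac sr\,m_z(r)\le\varepsilon\,m_z(s). \tag{14}$$

We also have

$$E[s_n-s_{n+1}\mid\mathcal F_n,Z_n]=m_{Z_n}(s_n). \tag{15}$$

For a), apply Theorem 1 with $\kappa^{(n)}=\kappa_{\langle s_n\rangle}$ while $s_n>0$. The later choices do not matter, since then $W(T_n)=0$. By (14) and (15),

$$E\sum_n|\xi_n|\le\frac\varepsilon T\,E\sum_n(s_n-s_{n+1})=\varepsilon .$$

Let $r_k=T(1-\varepsilon)^k$, and let $\omega$ belong to the family $u$. The term $\zeta_n$ vanishes unless $\langle s_{n+1}\rangle=r_k<\langle s_n\rangle$ for some $k\ge1$. This happens at most once for each $k$, and then $|\zeta_n|\le r_k\omega(r_k)/T$. Since $r_k-r_{k+1}=\varepsilon r_k$,

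$$\sum_n|\zeta_n|\le\frac1{\varepsilon T}\sum_{k\ge1}\int_{r_{k+1}}^{r_k}\omega(s)\,ds\le\frac{\Omega_T(u)}\varepsilon .$$

This proves a).

For b), it suffices to treat the optimum, since a fixed stationary policy is optimal once the other actions are deleted. The sum in (12) is then nonnegative. It is zero for the policy that follows a $\kappa_{\langle s_n\rangle}$-optimal policy at epoch $n$. Hence $\|\eta_T-u_T\|\le\varepsilon+\Omega_T(u)/\varepsilon$. Taking the infimum over $\varepsilon$ gives the first bound in (13).

For the second bound, let $\omega$ belong to the family $\eta$, and put $d=\|\eta_T-u_T\|$. We may assume $d>0$. For $0<s\le T$,

$$\|V_s-su_T\|\le s\,\omega(s)+sd\le T\,\Omega_T(\eta)+sd, \tag{16}$$

and the resulting bound also holds at $s=0$. Take $\varepsilon=d/2$, and let $\sigma$ be the first $n$ with $s_n\le(1-\varepsilon)T$. By dynamic programming, $V_T(i)=\min_\pi J^\pi(i)$, where

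$$J^\pi(i)=E_i^\pi\Big[\sum_{n<\sigma}f(Z_n)(s_n-s_{n+1})+V_{s_\sigma}(X_\sigma)\Big].$$

Use (9) with $\kappa^{(n)}\equiv\kappa_T$. Then $\zeta_n=0$, and (14) and (15) give $T\,E\sum_{n<\sigma}|\xi_n|\le\varepsilon E(T-s_\sigma)$. Together with (16), this yields

$$\begin{aligned}
\Big|J^\pi(i)-Tu_T(i)-E_i^\pi\sum_{n<\sigma}s_n\Delta_T(X_n,a_n)\Big|
&\le T\,\Omega_T(\eta)+E_i^\pi\big[d\,s_\sigma+\varepsilon(T-s_\sigma)\big]\\
&\le T\big[\Omega_T(\eta)+d-d^2/4\big].
\end{aligned}$$

The last step uses $T-s_\sigma\ge dT/2$. The sum on the left is nonnegative, and it vanishes under a $\kappa_T$-optimal policy. Minimizing over $\pi$ and then taking the supremum over $i$, we get $d\le\Omega_T(\eta)+d-d^2/4$. This proves b).

If either family converges uniformly, the right side of (13) tends to zero, which proves c). □

Theorem 2 gives the average-cost counterpart of (10). Suppose that the average costs of two stationary policies converge uniformly, to $\eta$ and $\eta'$. Form $A_s$, $\bar f_s$, and $g_s$ as in Section III-B, with $\kappa=\kappa_s$ and $\beta=1/s$. Then

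$$\eta'-\eta=\lim_{s\to\infty}\,(I-sA_s')^{-1}\big[(A_s'g_s+\bar f_s')-(A_sg_s+\bar f_s)\big]. \tag{17}$$

Theorem 2 also gives a control rule. By (12), following a $\kappa_{\langle s_n\rangle}$-optimal policy at epoch $n$ is within $2[\varepsilon+\Omega_T(u^*)/\varepsilon]$ of optimal for horizon $T$.

### B. Finite Models and Policy Iteration

Let the model be finite, and fix $\mathcal L$. For each recurrent class $R$ of the embedded chain, let $\nu_R$ be its stationary distribution and $p_R(i)$ the probability of reaching $R$ from $i$. For $z=(i,\mathcal L(i),j)$, put $\nu_R(z)=\nu_R(i)Q(z)$. Define

$$\gamma_R[\kappa]=\frac{\sum_z\nu_R(z)\kappa(z)f(z)}{\sum_z\nu_R(z)\kappa(z)},\qquad \gamma^{\mathcal L}[\kappa](i)=\sum_Rp_R(i)\gamma_R[\kappa]. \tag{18}$$

The following lemma is proved in the Appendix.

*Lemma 1:* In a finite model there is a constant $C$, depending only on $Q$, such that for all $\mathcal L$ and $\kappa$,

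$$\|u^{\mathcal L}[\kappa]-\gamma^{\mathcal L}[\kappa]\|\le C\max_z\kappa(z).$$

Here $\max_z\kappa_s(z)\to0$, and $\gamma^{\mathcal L}[\kappa_s]$ is the ordinary average cost when each $\tau_z$ is replaced by $\min(\tau_z,s)$. Thus a finite SMDP has an optimal long-run average $\lim_T\eta_T^*$ exactly when the optimal average costs of its truncations converge.

We will use a simple class of examples. A *coin model* has states $0$ and $1$, the same actions at both states, and $Q\equiv1/2$. Its costs and sojourn laws depend only on the action $a$ and the next state $j$. For either profile in (6), substituting a constant into (5) shows that

$$u^*[\kappa]\equiv\min_a\frac{\kappa(a,0)f(a,0)+\kappa(a,1)f(a,1)}{\kappa(a,0)+\kappa(a,1)}. \tag{19}$$

We also use the Hardy–Littlewood theorem [7, Sec. XIII.5]. For bounded measurable $\phi$, it states that $T^{-1}\int_0^T\phi(t)\,dt$ converges as $T\to\infty$ if and only if $\beta\int_0^\infty e^{-\beta t}\phi(t)\,dt$ converges as $\beta\to0$, and that the limits agree.

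Let $\mathcal G$ be a nonempty finite set of laws on $[0,\infty)$, none concentrated at zero. Write $m_G$ for the truncated mean of $G$. A *$\mathcal G$-model* is a finite model whose sojourn laws belong to $\mathcal G$.

*Theorem 3:* The following statements are equivalent.

1. For all $G,G'\in\mathcal G$, the ratio $m_G(s)/m_{G'}(s)$ has a limit in $[0,\infty]$ as $s\to\infty$.
2. In every $\mathcal G$-model, $\eta_T^{\mathcal L}$ converges as $T\to\infty$ for every stationary $\mathcal L$.
3. In every $\mathcal G$-model, $\hat\eta_\beta^{\mathcal L}$ converges as $\beta\to0$ for every stationary $\mathcal L$.
4. Every $\mathcal G$-model has a stationary policy $\mathcal L$ with $\eta_T^{\mathcal L}-\eta_T^*\to0$.

When they hold, each $\mathcal G$-model has a threshold $s_0$ such that every $\kappa_s$-optimal policy $\mathcal L$ with $s\ge s_0$ satisfies

$$\lim_{T\to\infty}\eta_T^{\mathcal L}=\lim_{T\to\infty}\eta_T^*=\lim_{\beta\to0}\hat\eta_\beta^{\mathcal L}=\lim_{\beta\to0}\hat\eta_\beta^*. \tag{20}$$

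*Proof:* Statements 2 and 3 are equivalent by the Hardy–Littlewood theorem, applied to the expected cost rate at time $t$.

Assume 1. If $\nu_R(z)>0$, the coefficient of $f(z)$ in $\gamma_R[\kappa_s]$ is

$$\Big(\sum_{z':\nu_R(z')>0}\frac{\nu_R(z')\,m_{z'}(s)}{\nu_R(z)\,m_z(s)}\Big)^{-1},$$

which converges. By Lemma 1, $u_s^{\mathcal L}$ has a limit $\eta^{\mathcal L}$. Hence $u_s^*\to\eta^*:=\min_{\mathcal L}\eta^{\mathcal L}$, the minimum being componentwise. Theorem 2 gives $\eta_T^{\mathcal L}\to\eta^{\mathcal L}$ and $\eta_T^*\to\eta^*$. Consequently $\hat\eta^{\mathcal L}_\beta\to\eta^{\mathcal L}$, and (11) gives $\hat\eta_\beta^*=\min_{\mathcal L}\hat\eta^{\mathcal L}_\beta\to\eta^*$.

If $\mathcal L$ is $\kappa_s$-optimal for arbitrarily large $s$, then $\eta^{\mathcal L}=\eta^*$. There are finitely many stationary policies, so beyond some $s_0$ only such policies are $\kappa_s$-optimal. This proves 2, 4, and (20).

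Now suppose that 1 fails for $G_0,G_1$. Take a coin model with one action, in which a transition into $j$ has cost rate $j$ and law $G_j$. By (19),

$$u_s=\frac{m_{G_1}(s)}{m_{G_0}(s)+m_{G_1}(s)},$$

which does not converge. By Theorem 2, neither does the average cost $h_T$ of this model. Thus 2 fails.

Choose $c$ strictly between $\liminf h_T$ and $\limsup h_T$. Add an absorbing state with cost rate $c$. Add also an initial state with two actions, leading to the absorbing state and to the coin model, respectively. Give the new transitions the law $G_0$. Since $s\mapsto sh_s$ is nondecreasing and 1-Lipschitz, the initial sojourn changes the average cost by at most $m_{G_0}(T)/T$. The two stationary policies therefore cost $c+o(1)$ and $h_T+o(1)$. Each exceeds the other by a fixed amount along a sequence of horizons tending to infinity, so 4 fails. □

The equivalence of 1 and 3 involves no optimization and is close to Korenblum's ratio Tauberian theorem [11]. The decision-theoretic content is in 4 and (20). Under condition 1, policy iteration at one sufficiently large truncation level produces a policy $\mathcal L$ with

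$$\lim_T\eta_T^{\mathcal L}\le\liminf_T\eta_T^\pi\quad\text{for every policy }\pi .$$

### C. Example

Consider a finite model of a link with heavy-tailed working and outage periods. Suppose $P(\tau_z>t)\sim c_zt^{-\alpha_z}$, with $c_z>0$ and $0<\alpha_z<1$. Every mean is infinite, so all the rates in the average-cost generator of [1] degenerate to zero.

Here $m_z(s)\sim c_zs^{1-\alpha_z}/(1-\alpha_z)$, so condition 1 holds. If $\alpha_R$ is the smallest exponent used in the recurrent class $R$, the average cost on $R$ is

$$\frac{\sum_{z:\alpha_z=\alpha_R}\nu_R(z)c_zf(z)}{\sum_{z:\alpha_z=\alpha_R}\nu_R(z)c_z}.$$

By Theorem 3, the best stationary policy cannot be improved asymptotically, even by a controller who knows the horizon and the entire history.

## V. Discounted-Cost Problems

By (11), discounted costs are governed by $\hat\kappa_\beta$. By Theorem 2, average costs are governed by $\kappa_s$. We now compare the two. Put $\rho=1-1/e$. Since $\rho\min(t,1)\le1-e^{-t}\le\min(t,1)$ for $t\ge0$,

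$$\rho\,\kappa_s\le\hat\kappa_{1/s}\le\kappa_s. \tag{21}$$

### A. Sensitivity to the Sojourn Times

The next bound depends neither on the number of states nor on the embedded chain.

*Lemma 2:* Let $0<\theta\le1$, and let two profiles satisfy $1-\kappa\le1-\kappa'\le(1-\kappa)^\theta$. Then, componentwise,

$$1-(1-u[\kappa])^\theta\le u[\kappa']\le u[\kappa]^\theta .$$

In particular, $\|u[\kappa']-u[\kappa]\|\le1-\theta$.

*Proof:* Fix a transition, and write $x=1-\kappa(z)$ and $x'=1-\kappa'(z)$. We claim that for $f,y\in[0,1]$,

$$(1-x')f+x'y^\theta\le[(1-x)f+xy]^\theta. \tag{22}$$

For $f=0$, this follows from $x'\le x^\theta$. For $f=1$, the inequality $x'\ge x$ bounds the left side by $(1-x)+xy^\theta$, and concavity gives (22). The left side is affine in $f$ and the right side is concave in $f$, so the claim follows.

Fix $\mathcal L$ and let $u=u^{\mathcal L}[\kappa]$. By (22) and Jensen's inequality,

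$$H^{\mathcal L}_{\kappa'}(u^\theta)\le(H_\kappa^{\mathcal L}u)^\theta=u^\theta .$$

Iteration gives $u^{\mathcal L}[\kappa']\le u^\theta$. Replacing $f$ by $1-f$ gives the lower bound. Both bounds increase with $u$, so they survive minimization over $\mathcal L$. The last assertion follows from $y^\theta-y\le1-\theta$ on $[0,1]$. □

*Theorem 4:* If the family $\{\tau_z\}$ is uniformly integrable, then $\|\hat\eta_{1/s}-u_s\|\to0$ as $s\to\infty$. Consequently, $\eta_T$ converges uniformly as $T\to\infty$ if and only if $\hat\eta_\beta$ converges uniformly as $\beta\to0$, and the limits agree.

*Proof:* For every $B>0$,

$$E\tau_z-E[\tau_z;\tau_z>B]-\frac{B^2}{2s}\le s\,\hat\kappa_{1/s}(z)\le s\,\kappa_s(z)\le E\tau_z .$$

The means are bounded above and are at least $\delta$. Hence $\kappa_s\to0$ and $\hat\kappa_{1/s}/\kappa_s\to1$, uniformly in $z$. For each $\theta<1$, Lemma 2 therefore applies to $\kappa=\kappa_s$ and $\kappa'=\hat\kappa_{1/s}$ when $s$ is large. Now use (11) and Theorem 2. □

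### B. Limiting Case Without Finite Means

For a fixed policy, the Hardy–Littlewood theorem forces the average and discounted limits to agree. For optimal costs, the factor $\rho$ in (21) has a real effect. Define

$$\Psi(x)=\frac{x}{x+\rho(1-x)},\qquad 0\le x\le1 .$$

This function is increasing and concave. The difference $\Psi(x)-x$ is largest at $x=\sqrt\rho/(1+\sqrt\rho)$, where it equals

$$c_*=\frac{1-\sqrt\rho}{1+\sqrt\rho}\approx0.114 .$$

*Theorem 5:*

a) In a finite model, suppose that $\eta_T^*\to\eta^*$. Then, at each state $i$,

$$\eta^*(i)\le\liminf_{\beta\to0}\hat\eta_\beta^*(i)\le\limsup_{\beta\to0}\hat\eta_\beta^*(i)\le\Psi(\eta^*(i)).$$

b) Let $0<p<1$, $0<x<1$, and $x\le y<\Psi(x)$. There is a coin model, all of whose sojourn times have finite $p$th moments, such that at both states

$$\lim_{T\to\infty}\eta_T^*=x\qquad\text{and}\qquad\hat\eta_\beta^*=y\quad\text{for every }\beta>0 .$$

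Thus, over finite models in which both limits exist, the supremum of their difference is $c_*$.

*Proof:* a) The exponential weight is a mixture of uniform weights. For every $\pi$,

$$\hat\eta^\pi_\beta=\int_0^\infty\beta^2Te^{-\beta T}\eta_T^\pi\,dT\ge\int_0^\infty\beta^2Te^{-\beta T}\eta_T^*\,dT .$$

The right side tends to $\eta^*$, which gives the lower bound.

For the upper bound, replace $\kappa_s$ by $\hat\kappa_{1/s}$ in (18). By (21), the sum $\sum\nu_R\kappa f$ does not increase, while $\sum\nu_R\kappa(1-f)$ keeps at least the fraction $\rho$ of its value. Hence $\gamma_R[\hat\kappa_{1/s}]\le\Psi(\gamma_R[\kappa_s])$. By concavity, the same inequality holds for $\gamma^{\mathcal L}$. Taking $\mathcal L$ to be $\kappa_s$-optimal and using Lemma 1 twice, we obtain $\hat\eta^*_{1/s}\le\Psi(u_s^*)+o(1)$. By Theorem 2, $u_s^*\to\eta^*$.

b) Put $r=x/(1-x)$ and $\hat r=y/(1-y)$. The hypothesis says that $\rho\hat r<r\le\hat r$. For a finite measure $\mu$ on $(0,\infty)$, write

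$$M_\mu(s)=\int\min(t,s)\,\mu(dt)$$

and

$$\hat M_\mu(\beta)=\int(1-e^{-\beta t})\,\mu(dt)=\beta^2\int_0^\infty e^{-\beta s}M_\mu(s)\,ds. \tag{23}$$

We construct the model in four steps. Below, $\delta_t$ is the unit mass at $t$.

*Step 1: One time scale.* Choose $\theta\in(0,1)$ so that $c=\hat r/\theta$ satisfies $c\rho<r$. For $L\ge1$, let

$$\lambda=(1-2/e)\,\delta_L+(L/e)\,\delta_{1/L}.$$

Then $M_\lambda(1)=\rho$, and both the total mass and the first moment of $\lambda$ are at most $L$. The Appendix shows that $L$ can be fixed so large that

$$\hat M_\lambda(\beta)\ge\theta\,(1-e^{-\beta})\qquad\text{for all }\beta>0. \tag{24}$$

*Step 2: Widely separated scales.* Fix $\alpha\in(p,1)$. For $\Lambda>1$, let $\lambda_k$ be the image of $\lambda$ under $t\mapsto\Lambda^kt$, and set

$$\mu_0=\sum_{k\ge0}\Lambda^{-\alpha k}\delta_{\Lambda^k},\qquad \mu_1=c\sum_{k\ge0}\Lambda^{-\alpha k}\lambda_k .$$

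Both measures are finite. Applying (24) term by term gives $\hat M_{\mu_1}\ge\hat r\,\hat M_{\mu_0}$.

At $s=\Lambda^k$, bound the earlier terms of $\mu_1$ by their first moments, and the later terms by $s$ times their masses. This gives

$$M_{\mu_1}(\Lambda^k)\le c\,\Lambda^{(1-\alpha)k}\Big[\rho+\frac{L}{\Lambda^{1-\alpha}-1}+\frac{L}{\Lambda^{\alpha}-1}\Big].$$

Since $c\rho<r$, we can fix a large $\Lambda$ and a number $q>1$ such that, for all $k\ge0$,

$$q\,M_{\mu_1}(\Lambda^k)\le r\,\Lambda^{(1-\alpha)k}\le r\,M_{\mu_0}(\Lambda^k).$$

Concavity and monotonicity then give

$$M_{\mu_1}(s)\le r\,M_{\mu_0}(s)\qquad\text{on }S:=\bigcup_{k\ge0}[\Lambda^k,q\Lambda^k]. \tag{25}$$

They also give $M_{\mu_1}(s)=O(s^{1-\alpha})$ as $s\to\infty$.

*Step 3: Making the ratio constant on $S$.* Let $N=\min(M_{\mu_0},M_{\mu_1}/r)$. This function is concave and nondecreasing, vanishes at zero, has finite slope there, and is $o(s)$ at infinity. Hence $N=M_{\tilde\mu_0}$ for the finite measure defined by $\tilde\mu_0((s,\infty))=N'(s+)$. Since $N\le M_{\mu_0}$, (23) gives $\hat M_{\tilde\mu_0}\le\hat M_{\mu_0}$. With (25), we obtain

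$$\frac{\hat M_{\mu_1}}{\hat M_{\tilde\mu_0}}\ge\hat r,\qquad \frac{M_{\mu_1}}{M_{\tilde\mu_0}}\ge r,\qquad \frac{M_{\mu_1}}{M_{\tilde\mu_0}}=r\ \text{ on }S. \tag{26}$$

Multiply $\tilde\mu_0$ and $\mu_1$ by one positive constant so that both masses are at most one, and put the remaining masses at zero. This gives laws $G_0$ and $G_1$ with the same ratios as in (26). Their tails satisfy $P(\tau>s)\le m(s)/s=O(s^{-\alpha})$, so their $p$th moments are finite.

*Step 4: Covering every scale.* Choose an integer $n$ with $q^n\ge\Lambda$. Under action $a\in\{0,\ldots,n\}$, a transition into $j$ has cost rate $j$, and its sojourn time is $q^a$ times a variable with law $G_j$. Add one more action, under which both transitions have cost rate $y$ and sojourn time one.

By (26), each action $a\le n$ has value at least $y$ in (19) for every profile $\hat\kappa_\beta$. The added action has value $y$. Thus $\hat\eta^*_\beta=y$ for all $\beta$.

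For $\kappa_s$, every action has value at least $x$. If $s\ge1$, then $s/q^a\in S$ for some $a\le n$, and that action has value exactly $x$. Thus $u_s^*=x$ for all $s\ge1$, and Theorem 2 gives $\eta_T^*\to x$. □

When $y>x$, the added action is optimal for every discount rate, yet its loss over a horizon $T$ tends to $y-x$. Every policy has the same irreducible aperiodic embedded chain, so the discrepancy comes from the sojourn times alone.

The atoms at zero are only a convenience. Moving them to time one changes $s\kappa_s$ and $s\hat\kappa_{1/s}$ by bounded amounts. Both quantities tend to infinity for the affected laws, so the two limits remain $x$ and $y$.

Distinct average and discounted limits were previously known at individual initial states of infinite dynamic programs and of games with hidden states (see [15]). The example above has one controller and two observed states.

## VI. Conclusion

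Under bounded costs and the regularity condition (1), the performance difference approach to SMDPs needs neither ergodicity nor moments of the sojourn times. For average costs, the equivalent Markov process should be built from truncated means. Its value converges uniformly exactly when the average cost does. For finite models, convergence of the ratios of truncated means is the exact condition that guarantees an asymptotically optimal stationary policy. Replacing the average-cost problem by its vanishing-discount limit is valid under that condition, or under uniform integrability. Otherwise, even when both limits exist in a finite model, the error can approach $c_*$.

Some questions remain open. The threshold $s_0$ in Theorem 3 is not explicit. We have not decided whether the boundary $y=\Psi(x)$ in Theorem 5 is attained for $0<x<1$, or whether the same bound holds on infinite state spaces. Unbounded costs and two-player models are also not treated here.

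## Appendix

### A. Proof of Lemma 1

Fix $\mathcal L$, let $Q_{\mathcal L}$ be its embedded transition matrix, and put $\bar\kappa=\max_z\kappa(z)$. On a recurrent class $R$, define

$$c(i)=\sum_jQ(z)\kappa(z)\big(f(z)-\gamma_R[\kappa]\big).$$

Then $\nu_Rc=0$ and $\|c\|\le\bar\kappa$. Hence the Poisson equation $h-Q_{\mathcal L}h=c$ has a solution on $R$ with $\|h\|\le C_1\bar\kappa$, where $C_1$ depends only on $Q_{\mathcal L}$.

For a constant $b$, let $v=\gamma_R[\kappa]+h+b$. Substitution in (5) gives

$$(H^{\mathcal L}_\kappa v)(i)-v(i)=-\sum_jQ(z)\kappa(z)\,[h(j)+b].$$

This is nonpositive for $b=\|h\|$ and nonnegative for $b=-\|h\|$. By monotonicity, $u=u^{\mathcal L}[\kappa]$ satisfies $|u-\gamma_R[\kappa]|\le2C_1\bar\kappa$ on $R$.

At every state,

$$|u(i)-(Q_{\mathcal L}u)(i)|=\Big|\sum_jQ(z)\kappa(z)[f(z)-u(j)]\Big|\le\bar\kappa .$$

Let $\sigma$ be the number of transitions needed to enter a recurrent class. It has finite mean, and $|u(i)-E_iu(X_\sigma)|\le\bar\kappa\,E_i\sigma$. Therefore

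$$|u(i)-\gamma^{\mathcal L}[\kappa](i)|\le(2C_1+E_i\sigma)\,\bar\kappa .$$

Maximizing over the finitely many states and stationary policies completes the proof. □

### B. Proof of (24)

We have

$$\hat M_\lambda(\beta)=(1-2/e)(1-e^{-\beta L})+(L/e)(1-e^{-\beta/L}).$$

As $L\to\infty$, this converges uniformly on $[1/4,3]$ to $\ell(\beta)=1-2/e+\beta/e$. The line $\ell$ is tangent to the concave function $1-e^{-\beta}$ at $\beta=1$, so it lies above that function. Since $\theta<1$, (24) holds on $[1/4,3]$ for large $L$.

Next, $\ell(3)=1+1/e>1$ and $4\ell(1/4)=4-7/e>1$. For large $L$ we therefore have $\hat M_\lambda(3)\ge1$ and $4\hat M_\lambda(1/4)\ge1$. The function $\hat M_\lambda$ is increasing, so $\hat M_\lambda(\beta)\ge1$ for $\beta\ge3$. The ratio $\hat M_\lambda(\beta)/\beta$ is decreasing, so $\hat M_\lambda(\beta)\ge\beta$ for $\beta\le1/4$. Since $1-e^{-\beta}\le\min(\beta,1)$, (24) holds in these two ranges as well. □
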